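\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{dfntn}{Definition}
\theoremstyle{definition}
\newtheorem{xmpl}{Example}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\xR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the Mordecki--Muler--Oli\'u theorem\\ on singular control of L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mordecki, Muler and Oli\'u on discounted one-sided singular control of a L\'evy process with state-dependent marginal cost. The hypotheses are theirs: exponential moments, smooth costs of at most exponential growth, a mild condition on the running cost near $-\infty$, and an averaging function that is non-positive to the left of a root $x^*$ and positive and non-decreasing to its right. The theorem says that first passage above $x^*$ solves an associated stopping problem, and that a primitive of the stopping value solves the Hamilton--Jacobi--Bellman system of the control problem. We write this primitive as the resolvent of an explicit continuous function, from which the system can be read off. We then deduce, without a verification theorem, that reflection at $x^*$ is optimal.
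\end{abstract}

\section{Introduction}

In a one-sided singular control problem, an agent pays to push a random process downwards in order to reduce a running cost. One expects the best policy to be reflection at a barrier, and the derivative of the value function to be the value of an optimal stopping problem (OSP); see Karatzas and Shreve \cite{KS} for Brownian motion. For L\'evy processes with jumps in both directions, convex problems of this kind were solved by Sexton \cite{Sex}, Ferrari and Salminen \cite{FS}, and Noba and Yamazaki \cite{NY}.

Mordecki, Muler and Oli\'u \cite{MMO} allow the marginal cost of control to depend on the state. They work under the moment, growth, smoothness and monotonicity conditions recalled below as Assumptions \ref{A1}--\ref{A4}. Their main result \cite[Theorem 2]{MMO} solves the associated OSP and shows that a primitive $u$ of its value function satisfies the Hamilton--Jacobi--Bellman (HJB) system. Their proof, the only one we know, imports a general stopping theorem and a smooth-fit formula, uses the resulting regularity to apply the integro-differential generator to $u$, and obtains the HJB inequality by adapting a lemma on Dynkin games. Optimality of the barrier then comes from a verification theorem, which needs It\^o's formula, localization, a transversality lemma and estimates for reflected processes from \cite{NY}.

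Theorem \ref{T1} below is their main result, under the same assumptions. Our proof rests on the identity
\[
u=R(f-m),\qquad m=Q^+*\rho .
\]
Here $R$ is the resolvent at the discount rate $\delta$, $f$ is the running cost, $Q^+$ is the positive part of the averaging function, and $\rho$ is an explicit positive measure on $[0,\infty)$. If $\cL$ is the generator, the identity gives $\cL u-\delta u+f=m$. The function $m$ is visibly non-negative and vanishes to the left of the threshold, which is what the HJB system requires. This step uses no smoothness of $u$ and does not depend on the path variation. Theorem \ref{T2} gives the optimality of the barrier, again under Assumptions \ref{A1}--\ref{A4}. It follows by integrating the stopping inequality over the levels of the control. No result of \cite{MMO} and no theorem on stopping or control is used. Beyond basic properties of L\'evy processes, we need three textbook facts from fluctuation theory.

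Several ingredients are due to others. The supremum argument in Lemma \ref{L:stop} comes from the work of Darling, Liggett and Taylor \cite{DLT}, Mordecki \cite{Mor}, Surya \cite{Sur}, and Christensen, Salminen and Ta \cite{CST}. Stopping values were represented as potentials by Mordecki and Salminen \cite{MS} and by Salminen \cite{Sal}, who computes the Laplace transform of a representing measure. These are the closest precedents for Lemma \ref{L:res}, which applies that idea to the primitive. Ladder heights are used for related representations in \cite{CS}, and expected suprema for the control of diffusions in \cite{AM}. The decomposition of a control into stopping times, used in Lemma \ref{L:layers}, is that of El Karoui and Karatzas \cite{EK} and Baldursson and Karatzas \cite{BK}.

Section 2 sets out the model and the two theorems, Section 3 proves them, and Section 4 evaluates the formulas in an example.

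\section{Main results}

\subsection{Preliminaries}

Let $X$ be a non-trivial real L\'evy process with respect to a complete right-continuous filtration $\mathbf F=(\mathcal F_t)$. It starts at $x$ under $\p_x$, and we omit the subscript when $x=0$. Put $\phi(z)=\log\E e^{zX_1}$. As in \cite{MMO}, the generator is pointwise: $h$ is in its domain if
\[
\cL h(x)=\lim_{t\downarrow0}t^{-1}\bigl(\E_xh(X_t)-h(x)\bigr)
\]
exists for every $x$. Fix $\delta>0$ and an exponential time $e_\delta$ of rate $\delta$, independent of $\mathcal F_\infty$, and set
\[
S=\sup_{0\le t\le e_\delta}X_t,\qquad I=\inf_{0\le t\le e_\delta}X_t .
\]
A term containing the factor $e^{-\delta\tau}$ is zero on $\{\tau=\infty\}$. The letter $K$ denotes a constant that may change from line to line. The following four assumptions are those of \cite{MMO} and hold throughout.

\begin{assumption}\label{A1}
There is $\theta>0$ with $\phi(\theta)<\delta$ and $\phi(-\theta)<\delta$.
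\end{assumption}

Write $w(x)=\cosh(\theta x)$, and let $\cE$ be the space of continuous functions $h$ with $|h|\le Kw$ for some $K$.

\begin{assumption}\label{A2}
The marginal control cost $c$ and the running cost $f$ are $C^1$, and:
{\rm(i)} $c$ is in the domain of $\cL$;
{\rm(ii)} on some half-line $(-\infty,-M]$, $f$ is bounded above or non-increasing;
{\rm(iii)} $f,f',c\in\cE$.
\end{assumption}

Put $r=(\delta-\cL)c$.

\begin{assumption}\label{A3}
If $X$ has unbounded variation, then $r$ and $f'$ are $C^1$ and $r',f''\in\cE$.
\end{assumption}

\begin{assumption}\label{A4}
The averaging function $Q\colon\xR\to\xR$, $Q(x)=\E_x(f'-r)(I)$, vanishes at a point $x^*$. It is non-positive to the left of $x^*$, and positive and non-decreasing to the right of $x^*$.
\end{assumption}

Thus $Q^+=\max(Q,0)$ is non-decreasing, vanishes on $(-\infty,x^*]$, and equals $Q$ on $[x^*,\infty)$.

We use the following facts, stated under $\p$.
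\begin{itemize}
\item[(W1)] The variables $S$ and $X_{e_\delta}-S$ are independent, and the second has the law of $I$.
\item[(W2)] Each of $S$ and $-I$ has the law of a subordinator, possibly zero, evaluated at an independent exponential time of rate $1$.
\item[(W3)] If $X$ has unbounded variation, then $\p(S=0)=0$.
\end{itemize}
The first two are the Wiener--Hopf factorization in its ladder height form; see \cite[Chapter VI]{Ber} or \cite[Chapter 6]{Kyp}. For a compound Poisson process, (W2) is the fact that $S$ and $-I$ are geometric sums of strict ladder heights. Fact (W3) is Rogozin's theorem \cite[Theorem 47.1]{Sato}.

\subsection{The control problem and main results}

\begin{dfntn}
A control is an adapted, right-continuous, non-decreasing process $D\ge0$, with $D_{0-}=0$ and continuous part $D^c$. Writing $X^D=X-D$, its cost is
\begin{multline}\label{eq:J}
J_\delta(x,D)=\E_x\biggl[\int_0^\infty e^{-\delta t}f(X^D_t)\,dt
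+\int_0^\infty e^{-\delta t}c(X^D_{t-})\,dD^c_t\\
+\sum_{t\ge0}e^{-\delta t}\int_{D_{t-}}^{D_t}c(X_t-y)\,dy\biggr].
\end{multline}
The control is admissible if $\E_xD_t<\infty$ for all $t$, and \eqref{eq:J} is finite when the first two integrands and each term of the sum are replaced by their absolute values. The value $G_\delta(x)$ is the infimum of $J_\delta(x,D)$ over admissible controls.
\end{dfntn}

The substitution $y=D_{t-}+\lambda\Delta D_t$ puts the jump term in the form used in \cite{MMO}.

\begin{dfntn}
A function $u\in\cE$ in the domain of $\cL$ solves the HJB system with threshold $b\in\xR$ if it is $C^1$, it is $C^2$ when $X$ has unbounded variation, and
\begin{align}
\cL u-\delta u+f&\ge0\ \text{ on }\xR,&&\text{with equality on }(-\infty,b),\label{eq:H1}\\
u'&\le c\ \text{ on }\xR,&&\text{with equality on }[b,\infty).\label{eq:H2}
\end{align}
\end{dfntn}

These are the conditions of the verification theorem \cite[Theorem 1]{MMO}. The associated OSP, taken over all $\mathbf F$-stopping times with values in $[0,\infty]$, is
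\begin{equation}\label{eq:OSP}
v(x)=\inf_\tau\E_x\biggl[\int_0^\tau e^{-\delta t}f'(X_t)\,dt+e^{-\delta\tau}c(X_\tau)\biggr].
\end{equation}

\begin{thrm}[Mordecki, Muler and Oli\'u]\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, the time $\tau^*=\inf\{t\ge0:X_t\ge x^*\}$ is optimal in \eqref{eq:OSP}. The function
\begin{equation}\label{eq:u}
u(x)=\frac1\delta\E_x\biggl[f(X_{e_\delta})-\int_{-\infty}^SQ^+(z)\,dz\biggr]
\end{equation}
satisfies $u'=v$ and solves the HJB system with threshold $x^*$. Every solution of the HJB system, with any threshold, equals $u$.
\end{thrm}

\begin{thrm}\label{T2}
Under Assumptions \ref{A1}--\ref{A4}, the reflecting control $D^*_t=(\sup_{s\le t}X_s-x^*)^+$ is admissible, and $G_\delta(x)=J_\delta(x,D^*)=u(x)$ for every $x$.
\end{thrm}

Theorem \ref{T2} is the conclusion that \cite{MMO} obtains by combining its two theorems.

\section{Proofs of the main results}

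\subsection{The associated OSP and proof of Theorem \ref{T1}}

Define
\[
Rh(x)=\E_x\int_0^\infty e^{-\delta t}h(X_t)\,dt,\qquad
\cS h(x)=\E_xh(S),\qquad \cI h(x)=\E_xh(I).
\]
By (W1), $\E e^{\pm\theta S}\E e^{\pm\theta I}=\delta/(\delta-\phi(\pm\theta))$, so these four moments are finite. Since $w(x+y)\le w(x)e^{\theta|y|}$, dominated convergence shows that the three operators map $\cE$ into itself, and commute with differentiation when $h,h'\in\cE$. Moreover,
\begin{equation}\label{eq:res}
\delta Rh=\cS\cI h,\qquad(\delta-\cL)Rh=h\qquad(h\in\cE).
\end{equation}
The first identity is (W1). For the second, divide
\[
Rh(x)-e^{-\delta t}\E_xRh(X_t)=\E_x\int_0^te^{-\delta s}h(X_s)\,ds
\]
by $t$ and let $t\downarrow0$. The dominating variable $\sup_{s\le1}w(X_s)$ is integrable, being at most $w(S)+w(I)$ on the independent event $\{e_\delta>1\}$. Finally, $e^{-\delta t\pm\theta X_t}$ are positive supermartingales, so every stopping time $\tau$ satisfies
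\begin{equation}\label{eq:sm}
\E_xe^{-\delta\tau}e^{\pm\theta X_\tau}\le e^{\pm\theta x}.
\end{equation}

Set
\[
g=Rf'-c,\qquad V=\delta^{-1}\cS Q^+ .
\]

\begin{lmm}\label{L:avg}
We have $Q^+\in\cE$ and $g=\delta^{-1}\cS Q$.
\end{lmm}

When $r\in\cE$, this is immediate from \eqref{eq:res} and Dynkin's identity $c=Rr$, which \cite{MMO} uses without proof. In Section \ref{S:gen} we justify that identity for the pointwise generator and also treat the case $r\notin\cE$.

\begin{lmm}\label{L:stop}
Every stopping time $\tau$ satisfies $\E_xe^{-\delta\tau}g(X_\tau)\le V(x)$. Equality holds if $X_t\le x^*$ for $t<\tau$ and $X_\tau\ge x^*$ on $\{\tau<\infty\}$.
\end{lmm}

\begin{proof}
By Lemma \ref{L:avg}, and since $S\ge x$ under $\p_x$,
\begin{equation}\label{eq:gV}
g\le V,\quad\text{with equality on }[x^*,\infty).
\end{equation}
Let $S_\tau=\sup_{\tau\le t\le e_\delta}X_t$. The strong Markov property, the lack of memory of $e_\delta$ and the monotonicity of $Q^+$ give
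\[
\E_xe^{-\delta\tau}g(X_\tau)\le\E_xe^{-\delta\tau}V(X_\tau)
=\delta^{-1}\E_x\bigl[Q^+(S_\tau);\,\tau\le e_\delta\bigr]\le V(x).
\]
Under the stated conditions the first inequality is an equality by \eqref{eq:gV}. So is the second, because $S_\tau=S$ on $\{\tau\le e_\delta\}$ and $Q^+(S)=0$ on $\{\tau>e_\delta\}$.
\end{proof}

The next lemma is the key step.

\begin{lmm}\label{L:res}
There is a non-negative $m\in\cE$, vanishing on $(-\infty,x^*]$, such that
\[
Rm(x)=\int_0^\infty V(x-y)\,dy\qquad(x\in\xR).
\]
\end{lmm}

\begin{proof}
Let $a\ge0$ and $\nu$ be the drift and the L\'evy measure of the subordinator that represents $-I$ in (W2). Let $\rho$ be the measure on $[0,\infty)$ with an atom of mass $a$ at $0$ and density $1+\nu((y,\infty))$ on $(0,\infty)$. For $\lambda>0$,
\[
\lambda\int e^{-\lambda y}\rho(dy)=1+a\lambda+\int(1-e^{-\lambda y})\,\nu(dy)=\frac1{\E e^{\lambda I}} .
\]
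The convolution of $\rho$ with the law of $-I$ therefore has Laplace transform $1/\lambda$, so it is Lebesgue measure on $[0,\infty)$. Put
\[
m(x)=\int_{[0,\infty)}Q^+(x-y)\,\rho(dy).
\]
Then $m\ge0$, and $m=0$ on $(-\infty,x^*]$. Since $Q^+(z)\le Ke^{\theta z}$ and $\int e^{-\theta y}\rho(dy)<\infty$, dominated convergence gives $m\in\cE$. By the convolution identity, $\cI m(x)=\int_0^\infty Q^+(x-y)\,dy$. Apply $\delta^{-1}\cS$ to both sides and use \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By the strong Markov property, the expectation in \eqref{eq:OSP} equals $Rf'(x)-\E_xe^{-\delta\tau}g(X_\tau)$. All terms are integrable by \eqref{eq:sm}. Lemma \ref{L:stop} shows that $\tau^*$ is optimal and that $v=Rf'-V$.

By Tonelli's theorem and Lemma \ref{L:res}, the function \eqref{eq:u} is
\begin{equation}\label{eq:key}
u(x)=Rf(x)-\int_{-\infty}^xV(z)\,dz=R(f-m)(x).
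\end{equation}
The first expression shows that $u\in C^1$ and $u'=v=c+g-V$, so \eqref{eq:H2} follows from \eqref{eq:gV}. The second shows, by \eqref{eq:res}, that $u$ lies in $\cE$ and in the domain of $\cL$, with $\cL u-\delta u+f=m$. This gives \eqref{eq:H1}.

Suppose that $X$ has unbounded variation. By (W3), the subordinator $Y$ that represents $S$ in (W2) leaves $0$ immediately, so it is strictly increasing. Hence $\p(S=z)=\E\int_0^\infty e^{-t}\ind_{\{Y_t=z\}}\,dt=0$ for all $z$. By Assumption \ref{A3}, $Rf'$ and $Q$ are $C^1$, with $Q'\in\cE$. As $Q^+$ is an indefinite integral of $Q'\ind_{(x^*,\infty)}$, the function $V$ is an indefinite integral of
\[
x\mapsto\delta^{-1}\E\bigl[Q'(x+S);\,x+S>x^*\bigr].
\]
This map is continuous by dominated convergence, because $S$ has no atoms. Thus $u\in C^2$.

For uniqueness, apply the maximum principle of Lemma \ref{L:max} below to the difference $u_1-u_2$ of two solutions, with $b$ the threshold of $u_2$. It gives $u_1\le u_2$, and equality follows by symmetry.
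\end{proof}

\subsection{The reflecting control and proof of Theorem \ref{T2}}

For a control $D$ and $y\ge0$, consider the stopping time $\tau_y=\inf\{t\ge0:D_t>y\}$.

\begin{lmm}\label{L:layers}
Suppose that
\begin{equation}\label{eq:int}
\int_0^\infty\E_x\bigl[e^{-\delta\tau_y}w(X_{\tau_y}-y)\bigr]\,dy<\infty .
\end{equation}
Then $D$ is admissible and
\begin{equation}\label{eq:layers}
J_\delta(x,D)=Rf(x)-\int_0^\infty\E_x\bigl[e^{-\delta\tau_y}g(X_{\tau_y}-y)\bigr]\,dy .
\end{equation}
\end{lmm}

\begin{proof}
The map $y\mapsto\tau_y$ carries Lebesgue measure on $[0,D_\infty)$ to $dD$. The preimage of a jump time $t$ is $[D_{t-},D_t]$, up to an endpoint, and $y=D_{\tau_y}$ whenever $D$ is continuous at $\tau_y$. Since $dD^c$ does not charge the jump times of $X^D$, the last two terms in the brackets of \eqref{eq:J} add up to
\[
\int_0^\infty e^{-\delta\tau_y}c(X_{\tau_y}-y)\,dy .
\]
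Since $f(X^D_t)=f(X_t)-\int_0^{D_t}f'(X_t-y)\,dy$, the first term is
\[
\int_0^\infty e^{-\delta t}f(X_t)\,dt-\int_0^\infty\!\!\int_{\tau_y}^\infty e^{-\delta t}f'(X_t-y)\,dt\,dy .
\]
Taking expectations and using the strong Markov property at each $\tau_y$ gives \eqref{eq:layers}.

The same integrals with $|c|$, $|f|$ and $|f'|$ have finite expectations by \eqref{eq:int}, because $|c|$, $R|f|$ and $R|f'|$ are in $\cE$. This justifies Fubini's theorem and gives the absolute integrability required for admissibility. Finally, $e^{-\delta t}D_t\le\int_0^\infty e^{-\delta\tau_y}dy$ and $w\ge1$, so $\E_xD_t<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{L:stop} for the process $X-y$, the integrand in \eqref{eq:layers} is at most $V(x-y)$. In view of \eqref{eq:key}, every control with property \eqref{eq:int} satisfies $J_\delta(x,D)\ge u(x)$.

For $D^*$ we have $\tau_y=\inf\{t\ge0:X_t-y>x^*\}$. Since $w(z)\le Ke^{\theta z}$ for $z\ge x^*$, the bound \eqref{eq:sm} shows that the integrand in \eqref{eq:int} is at most $Ke^{\theta(x-y)}$. So $D^*$ is admissible. The equality case of Lemma \ref{L:stop} holds for every $y$, and hence $J_\delta(x,D^*)=u(x)$.

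Now let $D$ be any admissible control. Put $D^n_t=D_t$ for $t<\tau_n$ and $D^n_t=D_{\tau_n-}$ for $t\ge\tau_n$. This control is bounded by $n$, so it satisfies \eqref{eq:int} by \eqref{eq:sm}. Thus $J_\delta(x,D^n)\ge u(x)$. The last two terms of \eqref{eq:J} for $D^n$ are those for $D$ restricted to $[0,\tau_n)$. As $\tau_n\uparrow\infty$, their expectations converge to those for $D$, by admissibility and dominated convergence.

For the running cost, note that $X^D\le X^{D^n}\le X$. Consequently
\[
f(X^{D^n}_t)\le|f(X^D_t)|+Kw(X_t),
\]
by Assumption \ref{A2}(ii) when $X^{D^n}_t\le-M$ and by Assumption \ref{A2}(iii) otherwise. The right side is integrable with respect to $e^{-\delta t}dt\,d\p_x$. Fatou's lemma gives
$u(x)\le\limsup_nJ_\delta(x,D^n)\le J_\delta(x,D)$.
\end{proof}

\subsection{The pointwise generator and proof of Lemma \ref{L:avg}}\label{S:gen}

This subsection uses nothing from Section 3 beyond the facts preceding Lemma \ref{L:avg}. Fix a smooth $\chi\colon\xR\to[0,1]$ that is supported in $[-1,1]$, equals $1$ near $0$, and is non-increasing in $|x|$. We begin with a maximum principle, proved by the usual perturbation of an approximate maximum.

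\begin{lmm}\label{L:max}
Let $h\in\cE$ be in the domain of $\cL$, and let $b\in\xR$. Suppose that at each $x$ either $(\cL-\delta)h(x)\ge0$, or $x\ge b$ and $h'(x)\le0$. Then $h\le0$.
\end{lmm}

\begin{proof}
Translate so that $b=1$. There is $\gamma>0$ with $(\cL-\delta)w\le-\gamma w$ on $\xR$ and $w'\ge\gamma w$ on $[1,\infty)$. Suppose that $\kappa=\sup h/w>0$. Given $\varepsilon>0$, choose $x_0$ with $h(x_0)/w(x_0)>\kappa-\varepsilon$, and put $p=\varepsilon w(x_0)\chi(\cdot-x_0)$. Then $(h+p)/w$ attains a global maximum $\kappa_1>\kappa$ at some $x_1\in[x_0-1,x_0+1]$. The function $h+p-\kappa_1w$ is non-positive and vanishes at $x_1$, so
\[
(\cL-\delta)h(x_1)\le(K\varepsilon-\kappa\gamma)w(x_1),
\]
with $K$ independent of $\varepsilon$. If $x_1\ge1$ and $h'(x_1)$ exists, then also $h'(x_1)\ge(\kappa\gamma-K\varepsilon)w(x_1)$. For small $\varepsilon$ both alternatives fail at $x_1$.
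\end{proof}

\begin{proof}[Proof of Lemma \ref{L:avg}]
Suppose first that $r\in\cE$. Lemma \ref{L:max}, applied to $\pm(c-Rr)$, gives $c=Rr$. Then $Q=\cI(f'-r)\in\cE$ and $\delta g=\cS Q$ by \eqref{eq:res}. By Assumption \ref{A3}, this covers every process of unbounded variation.

For bounded variation we reduce to this case by a cutoff. Put $\chi_n=\chi(\cdot/n)$ and $c_n=\chi_nc$. Let $d$ and $\Pi$ be the drift and the L\'evy measure of $X$. On $w$ and on compactly supported $C^1$ functions, $\cL$ is given by the usual formula
\[
Ah=dh'+\int\bigl(h(\cdot+y)-h\bigr)\,\Pi(dy).
\]
As $\int_{|y|>1}w\,d\Pi<\infty$, the function $Ac$ is defined and continuous. The functions $k_n^\pm=c_n\pm K(1-\chi_n)w$ enclose $c$ and, for large $n$, equal it near any given $x$. So $Ak_n^-(x)\le\cL c(x)\le Ak_n^+(x)$, and in the limit $\cL c=Ac$. Moreover,
\begin{equation}\label{eq:comm}
Ac_n-\chi_nAc=dc\chi_n'+\int c(\cdot+y)\bigl(\chi_n(\cdot+y)-\chi_n\bigr)\,\Pi(dy)\longrightarrow0
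\end{equation}
pointwise, with a bound $Kw$ uniform in $n$. The subordinator that represents $S$ in (W2) satisfies Assumption \ref{A1} with discount rate $1$, because $\E e^{\theta S}<\infty$, and its resolvent is $\cS$. If $B$ denotes the analogue of $A$ for this subordinator, then $Bc$ is continuous and the convergence \eqref{eq:comm} holds for $B$ too.

Let $q_n=\cI(\delta-A)c_n$ and $q=\cI r$. The first case, applied to $c_n$, gives $\delta c_n=\cS q_n$. Hence $q_n=\delta(1-B)c_n$, by \eqref{eq:res} for the subordinator. Since $Q$ is finite, $\E_x|r(I)|<\infty$, so $q_n\to q$ pointwise by \eqref{eq:comm} for $A$. Then \eqref{eq:comm} for $B$ shows that $q=\delta(1-B)c$ and that $\delta c=\lim_n\cS(\chi_nq)$. Thus $Q=\cI f'-q$ is continuous, and
\[
\delta g=\lim_n\cS(\chi_nQ)=\cS Q .
\]
The last step is monotone convergence for the positive and negative parts of $Q$; the negative part is bounded on every half-line $[x,\infty)$. Finally, $0\le Q\le\cS Q=\delta g$ on $[x^*,\infty)$ by monotonicity, so $Q^+\in\cE$.
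\end{proof}

\section{An example}

\begin{xmpl}[Quadratic running cost]
Let $X$ satisfy Assumption \ref{A1}, let $f(x)=x^2$, and let $c$ be constant, as in the convex setting of \cite{Sex,NY}. Then $Q(x)=2(x-x^*)$ with $x^*=\delta c/2-\E I$, and Theorem \ref{T2} gives
\[
G_\delta(x)=\delta^{-1}\E_x\Bigl[X_{e_\delta}^2-\bigl((S-x^*)^+\bigr)^2\Bigr].
\]
Take standard Brownian motion, $\delta=1/2$ and $c=0$. Under $\p$, both $S$ and $-I$ are exponential with rate $1$. So $x^*=1$, and $\rho$ is Lebesgue measure on $[0,\infty)$ plus a unit atom at $0$. We obtain $u(x)=2x^2+4-4e^{x-1}$ for $x\le1$ and $u(x)=2$ for $x\ge1$. For $x\ge1$, Lemma \ref{L:res} gives $m(x)=2(x-1)+(x-1)^2=x^2-1$, which is indeed $\frac12u''-\frac12u+f$.
\end{xmpl}

\end{document}
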